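# Auditing a Malicious Server in Augmented Shuffle Differential Privacy without Computational Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented shuffle protocols for DP (Differential Privacy) are nearly as accurate as a trusted curator, and they stay private when a server colludes with all users but one. However, a server that deviates from the protocol can set the estimates at will, because the noise it adds must remain secret. Existing remedies rely on trusted hardware, an honest majority, or computational assumptions.

We show that accuracy can be verified without any of these, assuming private authenticated channels, static corruptions, and one honest server. In our AT (Audit-Tree) protocol, each of $n$ users answers one private query. The collector then outputs counts for $d$ items together with an error bound. Whatever an unbounded shuffler and $t$ fake users do, the error exceeds this bound by at most $t\cdot\mathrm{polylog}(nd/\delta)/\varepsilon$, except with probability $\delta$. If the shuffler is honest, the bound itself is $(t+1)\,\mathrm{polylog}(nd/\delta)/\varepsilon$. The protocol is $(\varepsilon,\delta)$-DP when either server deviates together with all other users, and exchanging the roles audits the collector as well.

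For constant $\varepsilon$, a version with no cryptography costs $\tilde O(n)$ bits per user. Any perfectly correct public-key encryption scheme, used as a black box, reduces this to polylogarithmically many ciphertexts and field elements. Only privacy against the shuffler then becomes computational. We also prove that no statistically private, unbiased protocol can keep the gain of one fake user independent of $\varepsilon$ against an unbounded shuffler, when $\delta$ is small.

## I. Introduction

DP [1] is usually deployed with a trusted curator, who sees all the data, or with local noise, which costs accuracy. The shuffle model [2], [3] lies between the two. It places a shuffler between the users and the data collector, and assumes that these two servers do not collude.

Murakami, Sei, and Eriguchi [4] move the noise from the users to the shuffler, which adds dummy values. Privacy in this *augmented* model survives collusion with any number of users. Their FME (Filtering-with-Multiple-Encryption) protocol [5] extends the approach to large domains using any PKE (Public-Key Encryption) scheme.

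These protocols require both servers to follow their instructions. A shuffler can otherwise promote an item simply by adding more dummies. Security against such a server is left open in [5]. Prio [6] and Poplar [7] have a similar gap, as neither guarantees a correct output when a server deviates.

Closing the gap appears to require computational assumptions. The noise must be hidden from the collector even if it controls all users but one, so the users cannot hold a recoverable copy of it. A verification key shared by the users leaks to the shuffler through a single fake user. Indeed, Biswas and Cormode [8] show that computational assumptions are necessary under their definition of verifiable DP.

We show that they are unnecessary if the goal is to verify the *accuracy* of the output rather than its exact distribution.

### A. Technical Overview

**Our Protocol.** First consider a group of honest users. The collector gives them a secret evaluation point. Each user returns a masked fingerprint of her data and gives the mask to the shuffler. The shuffler delivers a noisy table and proves, by a sum-check protocol, that every noise entry lies in $\{0,\dots,B\}$.

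This audit has an asymmetric guarantee. It is sound if *all* users in the group are honest. It reveals nothing if *at least one* is honest, because the shuffler adds up all the masks. Hence privacy holds in every group containing the victim, and other groups never touch her data.

We therefore run an independent audit at every node of a binary tree over the users. A fake user destroys soundness only on her own path. The collector checks that each estimate is close to the sum of the estimates at its two children. Each compromised node can then add only about as much error as the noise itself.

**Technical Novelty.** The sum-check protocol, its masking, and trees of user groups are known tools (Section II). Our contribution is an audit whose secrecy needs only the victim's own randomness, and its extension to an unknown set of fake users. We also prove that the collector cannot exploit inconsistent challenges, and that the shuffler cannot learn inputs by provoking failures.

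### B. Our Contributions

All results assume private authenticated channels, static corruptions, and one honest server.

- We give a protocol for counting queries and their sketches whose privacy and error bound both hold against an unbounded malicious server colluding with users (Theorems 2 and 3). To our knowledge, it is the first to do so with polylogarithmic error for frequency estimation. It extends to any number of servers, without knowing which one is honest (Theorem 5).
- For large-domain categorical and KV (Key-Value) data, we obtain near-linear total cost from any perfectly correct PKE scheme (Theorem 6). The dependence on $d$ is polylogarithmic, compared with $\sqrt d$ in [5]. The error bound and privacy against the collector remain unconditional.
- We prove that exact emulation of a trusted curator is impossible against unbounded attackers (Theorem 1).

For frequency estimation with constant $\varepsilon$, our dependence on $t$ is optimal up to polylogarithmic factors. The results are asymptotic, and we report no experiments.

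## II. Related Work

**Shuffle DP.** Ghazi et al. [9] obtain polylogarithmic error and communication with an ideal shuffler, using count-min sketches [10]. Our sketch is of the same standard kind. Murakami et al. [11] enforce correct augmented shuffling with a trusted processor.

**Collusion/Poisoning Attacks.** Cheu, Smith, and Ullman [12] show that local DP amplifies the influence of a fake user by about $1/\varepsilon$. Theorem 1 carries their extrapolation idea over to interactive protocols. Wang et al. [13] defend shuffle protocols against poisoning when the analyzer is semi-honest. Chan, Shi, and Song [14] use a tree of user groups to tolerate failures, and keys along tree paths are standard in group key management [15].

**Cryptographic Protocols.** Computational tools can enforce a protocol exactly. This holds in general [16], for counting [8], for sparse histograms [17], and for shuffling [18]. PLASMA [19] instead uses three servers with an honest majority.

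Our audit builds on the sum-check protocol [20]. Choosing the evaluation point in advance comes from streaming interactive proofs [21], and the form of the masks comes from [22], [23]. In our protocol, the users replace the oracle or commitment that those masks normally require.

## III. Preliminaries

### A. Notations

User $u_i$ $(i\in[n])$ holds $x_i\in\mathcal X$. We write $\mathsf S$ for the shuffler and $\mathsf D$ for the data collector. The goal is to estimate the sum of a statistic $q:\mathcal X\to[0,1]^J$ over the users. For categorical data, $q(x)$ is the indicator vector of $x\in[d]$.

We write $\|\cdot\|$ for the maximum norm, and take $0<\varepsilon\le1$ and $0<\delta\le1/2$. Let $\mathbb F$ be the field of prime order $p$. For a vector $w$ indexed by $\{0,1\}^h$, its multilinear extension is

$$\tilde w(X)=\sum_j w_j\,\mathrm{eq}(j,X),\qquad \mathrm{eq}(Y,X)=\prod_{k=1}^h\big(X_kY_k+(1-X_k)(1-Y_k)\big).$$

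### B. Differential Privacy

**Definition 1 (DP/CDP).** A protocol is $(\varepsilon,\delta)$-DP against a class of attackers if

$$\Pr[\mathcal A\text{ outputs }1\text{ on }x]\le e^\varepsilon\Pr[\mathcal A\text{ outputs }1\text{ on }x']+\delta$$

for every attacker $\mathcal A$ in the class and all inputs $x,x'$ that differ at one honest user. CDP (Computational DP) restricts $\mathcal A$ to time polynomial in a security parameter $\gamma$, and adds a term negligible in $\gamma$.

**Fact 1** ([24], [25]). A discrete Gaussian $Z$ with parameter $\sigma$ satisfies $\Pr[|Z|\ge a]\le2e^{-a^2/(2\sigma^2)}$. Adding independent copies to an integer vector of $\ell_2$-sensitivity $\Gamma$ is $\big(\frac{\Gamma^2}{2\sigma^2}+\frac\Gamma\sigma\sqrt{2\ln(1/\delta')},\,\delta'\big)$-DP for every $\delta'\in(0,1)$.

### C. Encryption

**Fact 2** ([26], [27]). Any perfectly correct IND-CPA PKE scheme yields, as a black box, a perfectly correct non-malleable scheme. In this scheme, encryptions of two message lists of matching lengths remain indistinguishable if the attacker afterwards obtains the decryptions of one batch of other ciphertexts.

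Whenever we encrypt, we use such a scheme with fixed plaintext and ciphertext lengths. The collector publishes one public key, which all parties see. A malicious collector may choose it arbitrarily.

### D. Sketches

**Definition 2 (Sketch).** A sketch for $q$ specifies, for each group size $n'\le n$, a table size $M'=2^{h'}\ge2$, a random seed, and seeded algorithms $\mathsf{Enc}$ and $\mathsf{Dec}$. It has two properties.

1. For every seed and every $x$, the vector $\mathsf{Enc}(x)\in\{0,1\}^{M'}$ has exactly $s$ ones.
2. For any fixed inputs of $n'$ users, with probability at least $1-\delta/(4n)$ over the seed, all $\tau\in\mathbb N$ and $z\in\{0,\dots,\tau\}^{M'}$ satisfy

$$\Big\|\mathsf{Dec}_\tau\Big(z+\sum_i\mathsf{Enc}(x_i)\Big)-\sum_iq(x_i)\Big\|\le\tau.$$

The plain histogram is a sketch with $s=1$. Any $J$ Boolean queries have a sketch with $s=J$, which marks the cells $(j,q_j(x))$. In both cases, decoding just reads the table.

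## IV. Attacks by a Malicious Server

### A. Threat Model

Each user has a private authenticated channel to each server, and the servers have one between them. Parties have independent private randomness. Rounds are synchronous, and the attacker may speak last in each round. Missing or malformed messages are replaced by fixed, well-formed defaults.

Before the run, the honest inputs are fixed and the attacker corrupts at most one server and any $t$ users. We call these users *fake*. Corrupted parties deviate arbitrarily, and the attacker sees the published output. The protocol is not told $t$. Accuracy is measured against

$$q^*=\sum_{i\text{ honest}}q(x_i).$$

### B. What Cannot Be Prevented

A server can always refuse to cooperate, so we can only ask that a loss of accuracy be visible. Fake users can also follow the protocol on inputs of their choice. They are then indistinguishable from honest users, which forces an error of $t/2$ in a count.

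With a trusted curator, each fake user gains at most one count. The next theorem shows that this guarantee is unattainable here.

**Theorem 1.** *Consider a protocol with finitely many possible transcripts in which $u_1$ holds a bit. Suppose it is $(\varepsilon,\delta)$-DP against an unbounded collector colluding with the other users. Fix their inputs, and let $\mathbb E_b$ denote expectation in an honest run with $x_1=b$.*

*An unbounded attacker controlling $\mathsf S$ and $u_1$ has a strategy, with expectation $\mathbb E_*$, such that*

$$\left|\mathbb E_*\varphi-\mathbb E_0\varphi-\frac{\mathbb E_1\varphi-\mathbb E_0\varphi}{1-e^{-2\varepsilon}}\right|\le\frac{4\delta}{\varepsilon^2}$$

*for every function $\varphi$ of the collector's view with $|\varphi|\le1$.*

Thus an unbiased count estimate bounded by $W$ in absolute value can be shifted by $1/(2\varepsilon)-4W\delta/\varepsilon^2$ in expectation. An alarm that never sounds in honest runs detects this attack with probability at most $4\delta/\varepsilon^2$.

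## V. Baseline: Auditing a Single Group

**Parameters.** Fix a sketch with largest table size $M$. Set

$$L=\lceil\log_2n\rceil+1,\qquad\sigma=\Big\lceil\sqrt{8sL\ln(2/\delta)}/\varepsilon\Big\rceil,$$

$$B=2\Big\lceil\sigma\sqrt{2\ln(32LM/\delta)}\Big\rceil,\qquad\tau=2B,\qquad\Delta=2B+3.\tag{1}$$

Let $p$ be a prime between $100nBM/\delta$ and twice that value. A *noise vector* has independent entries $B/2+Z$, clipped to $\{0,\dots,B\}$, where $Z$ is a discrete Gaussian with parameter $\sigma$.

Let $P(X)=\prod_{a=0}^B(X-a)$. Let $\mathcal V$ be the space of polynomials $R$ over $\mathbb F$ of degree at most $\Delta$ with $R(0)+R(1)=0$.

**Protocol.** Consider a group $U$ whose table has $2^h$ cells. Sums over $i$ range over $U$.

*Step 1: Query.* $\mathsf D$ draws a seed and a uniform key $\rho\in(\mathbb F\setminus\{0,1\})^h$. It sends both privately to the users in $U$.

*Step 2: Report.* User $u_i$ computes $c_i=\mathsf{Enc}(x_i)$. She draws uniformly an element $\xi_i\in\mathbb F$, masks $R_{i,1},\dots,R_{i,h}\in\mathcal V$, and affine functions $A_{i,1},\dots,A_{i,h}:\mathbb F\to\mathbb F$. She sends these random objects to $\mathsf S$. To $\mathsf D$ she sends

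$$\phi_i=\tilde c_i(\rho)-\xi_i\rho_h(1-\rho_h),\qquad\psi_i=\sum_kR_{i,k}(\rho_k),$$

and the tags $A_{i,k}(\rho_k)$. Her part of Step 3 is sent in the same round.

*Step 3: Transport.* $\mathsf S$ draws a noise vector $z$. The collector obtains $y=z+\sum_ic_i$ in one of two ways.

- **Sharing.** User $u_i$ sends a uniform vector $a_i$ to $\mathsf S$, and $b_i=c_i-a_i$ to $\mathsf D$. Then $\mathsf S$ sends $z+\sum_ia_i$, and $\mathsf D$ adds $\sum_ib_i$.
- **Shuffling.** For each of her $s$ cells $j$, user $u_i$ encrypts $(j,\nu)$ with a fresh uniform nonce $\nu\in\mathbb F$. She sends the ciphertexts and a uniform $a_i\in\mathbb F$ to $\mathsf S$. She sends $b_i=(\text{sum of her nonces})-a_i$ to $\mathsf D$.

  $\mathsf S$ encrypts $z_j$ dummies for each cell $j$ in the same way. It sends all ciphertexts in random order, with $a=(\text{sum of dummy nonces})+\sum_ia_i$.

  $\mathsf D$ checks that there are at most $ns+BM$ ciphertexts, that all plaintexts are well formed, and that their nonces sum to $a+\sum_ib_i$. If so, $y$ is the vector of cell counts. Otherwise the group is rejected.

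*Step 4: Audit.* $\mathsf D$ sends a uniform $\omega\in\mathbb F^h$. The shuffler forms $\xi=\sum_i\xi_i$, $R_k=\sum_iR_{i,k}$, $A_k=\sum_iA_{i,k}$, and

$$F(X)=\mathrm{eq}(\omega,X)\,P\big(\tilde z(X)+\xi X_h(1-X_h)\big)+\sum_kR_k(X_k).\tag{2}$$

This polynomial has degree at most $\Delta$ in each variable. For $k=1,\dots,h$, the shuffler sends

$$g_k(X)=\sum_{j\in\{0,1\}^{h-k}}F(\rho_1,\dots,\rho_{k-1},X,j).$$

If $k<h$, the collector replies with $\rho_k$ and the sum of the users' $k$-th tags. The shuffler continues only if this sum equals $A_k(\rho_k)$.

The collector *accepts* the group if the transport was not rejected, all $g_k$ have degree at most $\Delta$, and

$$g_1(0)+g_1(1)=0,\qquad g_k(0)+g_k(1)=g_{k-1}(\rho_{k-1})\quad(k\ge2),\tag{3}$$

$$g_h(\rho_h)=\mathrm{eq}(\omega,\rho)\,P\Big(\tilde y(\rho)-\sum_i\phi_i\Big)+\sum_i\psi_i.\tag{4}$$

It sends all of its messages regardless of the outcome of any check.

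**Theoretical Properties.** Call a group *clean* if it contains no fake user.

**Lemma 1.** *Suppose that $\mathsf D$ is honest and the group is clean.*

1. *If $\mathsf S$ is honest, the group is accepted.*
2. *For any $\mathsf S$, even an unbounded one, the probability that the group is accepted while $y-\sum_ic_i$ has an entry outside $\{0,\dots,B\}$ is at most $h(\Delta+1)/(p-2)$.*

*Both statements remain true when other groups are run in parallel with independent audit keys.*

**Limitations.** One fake user defeats this baseline. She can reveal $\rho$ to the shuffler, or cause a rejection by sending inconsistent masks.

## VI. Audit-Tree Protocol

### A. Technical Motivation and Overview

Small groups confine the damage from a fake user, but their noise accumulates. One large group has little noise, but a single fake user compromises it. We use all scales at once. The output comes from the largest usable groups, and the smaller groups serve to check them.

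### B. Details

Place the users at the leaves of a balanced binary tree. It has $2n-1$ nodes and $L$ levels. Identify each node with the group of users below it.

**Algorithm 1 (AT protocol).**

1. Run the protocol of Section V at all nodes in parallel, with independent randomness.
2. For each node $v$, the collector draws its own noise vector $z'_v$. If $v$ is accepted, it computes $\hat q_v=\mathsf{Dec}_\tau(y_v+z'_v)$, reading field elements as integers in $\{0,\dots,p-1\}$.
3. A leaf is *certified* if it is accepted and $\|\hat q_v\|\le2\tau$.
4. An internal node is *certified* if it is accepted, its children $v_0,v_1$ are certified, and $\|\hat q_v-\hat q_{v_0}-\hat q_{v_1}\|\le3\tau$.
5. The *blocks* are the maximal certified nodes and the uncertified leaves. They partition the users. Publish the number $K$ of blocks and the sum $\hat q$ of $\hat q_v$ over the certified blocks.

The published error bound is $K\tau$.

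### C. Theoretical Properties

**Privacy and Robustness.** The privacy parameters do not depend on the number of fake users.

**Theorem 2.** *In the model of Section IV-A, the AT protocol has the following guarantees for every sketch.*

1. *With sharing, it is $(\varepsilon,\delta)$-DP against an unbounded attacker controlling either server and any users.*
2. *With shuffling, it is $(\varepsilon,\delta)$-DP against an unbounded attacker controlling $\mathsf D$ and any users. If the protocol runs in time polynomial in $\gamma$, it is also $(\varepsilon,\delta)$-CDP against an attacker controlling $\mathsf S$ and any users.*

**Accuracy.** The next theorem does not use the security of the encryption scheme.

**Theorem 3.** *Suppose that $\mathsf D$ is honest and an unbounded attacker controls $t$ users and possibly $\mathsf S$. With either transport, the following hold with probability at least $1-\delta$.*

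1. $\|\hat q-q^*\|\le(K+4tL)\tau$.
2. *If $\mathsf S$ is honest, then $K\le1+tL$.*

By (1), $\tau=O(\sqrt{sL}\,\log(LM/\delta)/\varepsilon)$. For $J$ Boolean queries, this is the error of the central Gaussian mechanism up to logarithmic factors. Fake users alone cannot stop the protocol, and a shuffler that withholds service only increases the visible value of $K$.

**Efficiency.** Let $M_v$ be the table size at node $v$, and let $M_{\rm tot}=\sum_vM_v$.

**Theorem 4.** *Each user receives one query and sends one message to each server. The servers interact for $O(\log M)$ rounds.*

*Apart from the seeds, the audit costs each user $O(LB\log M)$ field elements. It costs the servers $O(nB\log M)$ field elements of communication and $O(B^2M_{\rm tot}+nLB\log M)$ field operations.*

*Sharing adds $2\sum_{v\ni u_i}M_v$ field elements for user $u_i$, and $M_{\rm tot}$ between the servers. Shuffling adds at most $Ls$ ciphertexts per user and $nLs+BM_{\rm tot}$ between the servers, plus the checksums.*

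### D. Auditing Every Server

A malicious collector can publish a false output. To prevent this, every server takes the collector's role in one run.

With sharing, we can also allow any number $r\ge2$ of servers. Each user splits $c_i$ into $r$ uniform additive shares. Each server other than the collector sends the sum of its shares plus its own noise. That vector is audited with an independent key, with the user's share in place of $c_i$. A group is accepted if all its audits succeed. We replace $\tau$ by $rB$ and multiply the range for $p$ by $r$.

**Theorem 5.** *Take $r\ge2$ servers with sharing, or two servers with shuffling. Run the protocol once per collector, in parallel, with parameters $(\varepsilon/r,\delta/r)$. From the published pairs $(\hat q^{(j)},K^{(j)})$, compute*

$$W=\tau\max_jK^{(j)}+\max_{j,j'}\|\hat q^{(j)}-\hat q^{(j')}\|.$$

*Suppose that at least one server is honest.*

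1. *The combined protocol is $(\varepsilon,\delta)$-DP with sharing. With shuffling and polynomial running time, it is $(\varepsilon,\delta)$-CDP.*
2. *With probability at least $1-\delta$, every published estimate is within $W+4tL\tau$ of $q^*$.*
3. *If all servers are honest, then $W\le(3+11tL)\tau$ with probability at least $1-\delta$.*

## VII. Application to Large-Domain Categorical and Key-Value Data

### A. Our Sketch

Write items as strings of length $m=\lceil\log_2d\rceil$, where $d\ge2$. Let $\ell=\lceil\log_2(8n^2m/\delta)\rceil$.

For a group of $n'$ users, the table has a row for each $(k,j)\in[m]\times[\ell]$. Each row has $b$ cells, where $b$ is the power of two in $[2n',4n')$. Row $(k,j)$ has an independent universal hash function $H_{k,j}:\{0,1\}^k\to[b]$. A user marks the hash of her length-$k$ prefix in that row, so $s=m\ell$. We pad the table size to a power of two.

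The *score* of a length-$k$ string is the minimum of its $\ell$ cells. The decoder starts from the empty string. It repeatedly extends the surviving strings by one bit and keeps those with score above $\tau$.

If more than $n'$ strings survive at some length, it outputs zero. Otherwise it outputs the scores of the surviving items, and zero for all other items. Outputs are stored as sparse lists.

### B. Theoretical Properties

**Theorem 6.** *Let $\lambda=\log_2(nd/\delta)$. The construction above is a sketch for categorical data. Hence Theorems 2 and 3 apply with $\tau=O(\lambda^{5/2}/\varepsilon)$.*

- *With sharing, each user communicates $(n+1/\varepsilon)\,\mathrm{poly}(\lambda)$ field elements.*
- *With shuffling, each user communicates $O(\lambda^3)$ ciphertexts and $\mathrm{poly}(\lambda)/\varepsilon$ field elements. The total communication and expected running time are $n\cdot\mathrm{poly}(\lambda,1/\varepsilon,\gamma)$.*

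**KV Data.** As in [5], [28], each user first samples one pair from her padded set and randomly rounds its value to $\pm1$. We treat the result as one categorical item. This local step preserves privacy.

**Corollary 1.** *Let $N^+$ and $N^-$ count the honest users who sampled a given key with value $+1$ and $-1$. Let $N=N^++N^-$ and $E=(K+4tL)\tau$. In the event of Theorem 3, the output determines $N$ within $2E$. If $N>0$, it also determines the sampled mean $(N^+-N^-)/N$ within $2E/N$. This holds for all keys simultaneously.*

## VIII. Conclusion

We showed that, over private channels, one honest server suffices to verify the accuracy of DP counts without computational assumptions, while privacy tolerates collusion with all other users.

The guarantee has a price. Users need a private query from the collector, and the logarithmic factors are large. When both servers follow the protocol, FME has smaller noise for popular items and a smaller poisoning gain.

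We also do not settle the joint dependence on $t$ and $\varepsilon$. Our error is $\tilde O((t+1)/\varepsilon)$, whereas Theorem 1 concerns a single fake user. Whether $\tilde O(t+1/\varepsilon)$ is achievable unconditionally remains open.

## Appendix A. Proof of Theorem 1

Regard the run as a two-party protocol between $\{\mathsf S,u_1\}$ and all other parties. Within each round, list the first side's messages first. A transcript prefix $w$ has probability $P_b(w)=f_b(w)g(w)$. Here $f_b$ and $g$ are the products of the conditional message probabilities of the two sides.

Put $\kappa=1/(e^{2\varepsilon}-1)$, and define

$$f=(1+\kappa)f_1-\kappa f_0,\qquad Q=(1+\kappa)P_1-\kappa P_0.$$

Let $\mathcal N$ be the set of complete transcripts having a prefix with $f\le0$. At such a prefix, $f_0\ge e^{2\varepsilon}f_1$. Splitting $\mathcal N$ by the first such prefix gives $P_0(\mathcal N)\ge e^{2\varepsilon}P_1(\mathcal N)$.

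The second side sees the transcript, so DP gives $P_0(\mathcal N)\le e^\varepsilon P_1(\mathcal N)+\delta$. Hence $P_0(\mathcal N)\le\delta/(1-e^{-\varepsilon})\le2\delta/\varepsilon$, and

$$|Q|(\mathcal N)\le(1+\kappa)P_1(\mathcal N)+\kappa P_0(\mathcal N)\le2\kappa P_0(\mathcal N)\le2\delta/\varepsilon^2.$$

At prefix $w$, the attacker sends message $a$ with probability proportional to $\max\{f(wa),0\}$. Initially $f=1$, and the other side's moves do not change $f$. Since $\sum_af(wa)=f(w)$, the normalizing constant is at least $f(w)>0$.

The resulting distribution $P_*$ is therefore supported outside $\mathcal N$ and satisfies $P_*\le Q$ there. Both have total mass one, so

$$\|P_*-Q\|_1=Q(\mathcal N^c)-1+|Q|(\mathcal N)\le4\delta/\varepsilon^2.$$

Given the transcript, the law of the collector's view does not depend on the first side's input or strategy. The claim follows from $1+\kappa=1/(1-e^{-2\varepsilon})$. ∎

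## Appendix B. Proof of Lemma 1

Define $z=y-\sum_ic_i$, and define $F$ by (2) from this $z$ and the users' masks. As the users are honest,

$$\tilde y(\rho)-\sum_i\phi_i=\tilde z(\rho)+\xi\rho_h(1-\rho_h).$$

Thus the right side of (4) is $F(\rho)$. On the Boolean cube, $X_h(1-X_h)$ vanishes and each $R_k$ sums to zero. Therefore

$$\sum_{j\in\{0,1\}^h}F(j)=\sum_j\mathrm{eq}(\omega,j)P(z_j).\tag{5}$$

If $\mathsf S$ is honest, the transport check and the tag checks succeed, and every $P(z_j)$ is zero. Then (3) and (4) hold, which proves the first statement.

For the second, fix all randomness except this group's $\omega$ and $\rho$. No fake user receives $\rho$, and nothing that the users send to $\mathsf S$ depends on it. Hence $y$, $z$, and the masks are fixed. Moreover, the message $g_k$ depends only on $\omega,\rho_1,\dots,\rho_{k-1}$.

Suppose that some $z_j$ is out of range. Then (5) is a nonzero multilinear polynomial in $\omega$, and it vanishes with probability at most $h/p$.

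Assume that it does not vanish, and let $g_k^*$ be the true partial sums of $F$. Acceptance implies $g_1\ne g_1^*$. If $g_k(\rho_k)\ne g_k^*(\rho_k)$, then (3) implies $g_{k+1}\ne g_{k+1}^*$. But (4) says that $g_h(\rho_h)=g_h^*(\rho_h)$.

So in some round $k$, the polynomials $g_k$ and $g_k^*$ differ but agree at $\rho_k$. Both are independent of $\rho_k$ and have degree at most $\Delta$. This has probability at most $\Delta/(p-2)$ per round, and a union bound finishes the proof. ∎

## Appendix C. Proofs of Statements in Section VI

### A. Proof of Theorem 2

Fix an honest victim $u_i$ and all other inputs. For each group $v$ containing her, let

$$Y_v=c_{i,v}+(\text{the honest server's noise vector at }v).$$

We simulate the attacker's view from $(Y_v)_v$, with no other access to $x_i$. The victim's seeds are fixed before these vectors are needed. The simulator runs all other honest users itself.

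**Malicious Collector.** Groups without the victim are simulated by running the honest shuffler. Consider a group containing her, and let $\rho$ be the key that *she* used. Other users may have received different keys.

*Challenges.* Modify $\mathsf S$ so that it stops this audit whenever a challenge differs from the corresponding $\rho_k$. The attacker knows only one value of the random affine function $A_{i,k}$, namely $A_{i,k}(\rho_k)$. Its value at any other point is uniform, so a different challenge passes the real tag check with probability $1/p$.

Over all of the victim's groups, the modification changes the view by at most $L\log_2M/p\le\delta/16$ in total variation. We now simulate the modified view exactly.

*Report.* The values $b_i$ and $\phi_i$ are uniform and independent of $(c_i,z)$, because $\rho_h(1-\rho_h)\ne0$. The value $\psi_i$ and the tags do not depend on $(c_i,z)$. The simulator samples all of them directly.

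*Transport.* With sharing, the shuffler's message is $Y-b_i+\sum_{i'\ne i}a_{i'}$.

With shuffling, the victim's ciphertexts and the dummies together consist of $Y_j$ independent encryptions of cell $j$ with uniform nonces, for each $j$. This holds even for a malformed public key. The simulator generates them and shuffles them with the other users' ciphertexts. The checksum $a$ is the sum of the generated nonces, minus $b_i$, plus $\sum_{i'\ne i}a_{i'}$.

*Audit.* Let $F_0$ be the first term of (2). It vanishes on the Boolean cube, because the shuffler's noise is in range. For fixed $F_0$, consider the map

$$(R_1,\dots,R_h)\longmapsto(g_1,\dots,g_h)$$

from $\mathcal V^h$ to the sequences of polynomials of degree at most $\Delta$ satisfying (3). We have

$$g_k=2^{h-k}R_k+(\text{a polynomial determined by }F_0,R_1,\dots,R_{k-1}).$$

So the map is injective. Both sets have $p^{\Delta h}$ elements, and hence it is a bijection. Also $g_h(\rho_h)=F_0(\rho)+\sum_kR_k(\rho_k)$.

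The attacker chooses $\omega$ and the fake users' masks knowing only $\psi_i$ about the victim's masks $R_{i,k}$. Given its view so far and $F_0$, the sums $(R_k)_k$ are thus uniform subject to the value of $\sum_kR_k(\rho_k)$. By the bijection, $(g_k)_k$ is uniform subject to (3) and

$$g_h(\rho_h)=\mathrm{eq}(\omega,\rho)\,P\Big(\tilde Y(\rho)-\phi_i+\rho_h(1-\rho_h)\sum_{i'\ne i}\xi_{i'}\Big)+\psi_i+\sum_{i'\ne i}\sum_kR_{i',k}(\rho_k).$$

The simulator knows every quantity on the right. It samples such a sequence and releases the polynomials one at a time, as long as the challenges equal $\rho_k$ and the tags are correct. It can check the tags because it knows $A_{i,k}(\rho_k)$ and the other users' affine functions.

**Malicious Shuffler.** The simulator runs the collector and draws the victim's $a_i$, $\xi_i$, masks, and affine functions. Write $c_i=0$ for groups without her.

We first show that each transport is either rejected or yields

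$$y=c_i+e,\tag{6}$$

where both the decision and $e$ can be computed without $x_i$. With sharing, this is immediate from $b_i=c_i-a_i$.

With shuffling, replace the victim's ciphertexts by encryptions of a fixed string. When the collector receives one of them, let it use the corresponding true plaintext. All other ciphertexts are decrypted in one batch. By Fact 2, this change is computationally undetectable.

The victim's nonces are now independent of everything that the attacker sends during transport. The nonce check of a group is an affine equation in them. Call the group's list *faithful* if it contains each of her ciphertexts for that group exactly once, and none of her other ciphertexts.

Lists of admissible length have fewer than $p$ entries. If such a list is unfaithful, some nonce therefore has a nonzero coefficient, and the check succeeds with probability $1/p$. Rejecting all unfaithful lists changes the view by at most $2n/p\le\delta/16$. For a faithful list, the victim's nonces cancel from the check. Equation (6) then holds, with $e$ counting the other plaintexts.

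Next, in a group containing the victim,

$$\tilde y(\rho)-\phi_i=\tilde e(\rho)+\xi_i\rho_h(1-\rho_h).$$

Hence (4) can be evaluated without $x_i$. The same is true of (3) and of all the collector's challenges and tags. Finally, the published output depends only on the seeds, the acceptance decisions, and the vectors $y+z'$. In the victim's groups, these vectors equal $Y+e$. This completes the simulation.

**Noise.** For any seeds, the victim's concatenated encodings have $\ell_2$-sensitivity at most $\sqrt{2sL}$. Without clipping, Fact 1 and (1) show that $(Y_v)_v$ is $(\varepsilon/8+\varepsilon/\sqrt2,\delta/2)$-DP, and hence $(\varepsilon,\delta/2)$-DP. Clipping affects one of its at most $LM$ entries with probability at most $\delta/16$.

Apart from the computational step, the view is therefore within total variation $\delta/8$ of a post-processing of an $(\varepsilon,\delta/2)$-DP mechanism. The final additive term is at most $\delta/2+(1+e^\varepsilon)\delta/8\le\delta$. ∎

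### B. Proof of Theorem 3

By Lemma 1 and the choice of $p$, every accepted clean node has noise in $\{0,\dots,B\}$, except with total probability $\delta/2$. By Definition 2, the sketch succeeds at every clean node, except with total probability $\delta/2$. Assume both events.

At an accepted clean node, the two noise vectors sum to at most $\tau$ in each cell. There is no wraparound, since $p>n+\tau$. Writing $q_v^*$ for the sum of $q$ over the honest users below $v$, we obtain

$$\|\hat q_v-q_v^*\|\le\tau\quad\text{for every accepted clean node }v.\tag{7}$$

Let $N_v$ be the number of nodes in the subtree of $v$ that are not clean. We claim that every certified node satisfies

$$\|\hat q_v-q_v^*\|\le(1+4N_v)\tau.\tag{8}$$

For a clean node, this is (7). For a fake leaf, $q_v^*=0$ and $\|\hat q_v\|\le2\tau$. For any other certified node, both children are certified and $N_v=1+N_{v_0}+N_{v_1}$. By induction,

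$$\|\hat q_v-q_v^*\|\le3\tau+(1+4N_{v_0})\tau+(1+4N_{v_1})\tau=(1+4N_v)\tau.$$

An uncertified leaf contributes error at most $1\le\tau$. The blocks have disjoint subtrees, and at most $tL$ nodes are not clean. Summing over the blocks proves the first statement.

If $\mathsf S$ is honest, every clean node is accepted. By (7) and induction from the leaves, every clean node is also certified. Since $K$ is one more than the number of uncertified internal nodes, $K\le1+tL$. ∎

### C. Proof of Theorem 4

Each user belongs to at most $L$ groups. In each group, she sends $O(h)$ polynomials of degree $O(B)$, and the servers exchange $h$ such polynomials, where $h\le\log_2M$. Adding up the users' masks takes $O(nLB\log M)$ operations.

During an audit, the shuffler stores the values of $\tilde z$ and $\mathrm{eq}(\omega,\cdot)$ with the known challenges substituted. These tables halve in size in each round. Evaluating $g_k$ at $\Delta+1$ points and interpolating takes $O(2^{h-k}B^2)$ operations. This gives $O(M_vB^2)$ per node, which also covers the collector's checks.

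The transport costs follow directly from Step 3, as each cell has at most $B$ dummies. ∎

### D. Proof of Theorem 5

Lemma 1 applies to arbitrary vectors held by the users, provided they are independent of the audit key. It therefore applies to shares. At an accepted clean node, the total noise is at most $rB$ per cell. The larger field absorbs the extra factor $r$ in the union bound, so Theorem 3 holds in every run with an honest collector.

Applying it to an honest server's run and using the triangle inequality gives statement 2. If all servers are honest, every run has $K\le1+tL$ and error at most $(1+5tL)\tau$. This gives statement 3.

For privacy, fix one honest server and give all others to the attacker. With sharing, there are two cases.

- If that server is the collector, the other servers' shares and audits are independent of the victim's input. The table again has the form (6).
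- Otherwise, the victim's other $r-1$ shares are jointly uniform. Subtracting them from $Y$ gives her remaining share plus the honest server's noise. This vector suffices for the transport and audit simulation in the proof of Theorem 2.

With shuffling, the two simulations from that proof apply unchanged.

None of the simulators rewinds the attacker, and the runs use independent randomness, so they can be executed together. Their $r$ unclipped mechanisms compose to $(\varepsilon,\delta/2)$-DP [1], and their statistical errors sum to at most $\delta/8$. The last step of Theorem 2 now gives statement 1. ∎

## Appendix D. Proofs of Statements in Section VII

### A. Proof of Theorem 6

Call a string *present* if it is a prefix of some input in the group. Call it a *candidate* if it has length at most $m$ and extends a present string by one bit. There are at most $2n'm$ candidates, and they do not depend on the seed.

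In one row, a candidate collides with a different present string of the same length with probability at most $n'/b\le1/2$. Hence every candidate has a collision-free row, except with probability $2n'm2^{-\ell}\le\delta/(4n)$.

Assume this event, and let $c(w)$ count the inputs with prefix $w$. For every noise vector with entries in $\{0,\dots,\tau\}$, each candidate satisfies

$$c(w)\le\mathrm{score}(w)\le c(w)+\tau.$$

By induction on the length, the decoder examines only candidates and keeps only present strings. In particular, at most $n'$ strings survive. Every item with count above $\tau$ survives, since all its prefixes have count above $\tau$. Both surviving and discarded items thus have error at most $\tau$, as Definition 2 requires.

The quantities $m$, $\ell$, $L$, and $\log M$ are $O(\lambda)$. By (1), $B=O(\lambda^{5/2}/\varepsilon)$. A node with $n_v$ users has $M_v\le8m\ell n_v$. So the table sizes sum to $O(n\lambda^2)$ along one path, and $M_{\rm tot}=O(n\lambda^3)$.

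Seeds have $\mathrm{poly}(\lambda)$ bits. On any table, decoding takes $O(n_vm\ell)$ hash evaluations and returns at most $n_v$ nonzero entries. Discrete Gaussians can be sampled in expected polynomial time [24]. The costs now follow from Theorem 4. ∎

### B. Proof of Corollary 1

The estimates $\hat N^+$ and $\hat N^-$ are nonnegative, and each has error at most $E$. This proves the claim for $N$.

Let $\hat\mu=(\hat N^+-\hat N^-)/(\hat N^++\hat N^-)$, with $\hat\mu=0$ if both estimates vanish. Then $|\hat\mu|\le1$ and $\hat N^+(1-\hat\mu)=\hat N^-(1+\hat\mu)$. Therefore

$$|N^+-N^--N\hat\mu|=\big|(N^+-\hat N^+)(1-\hat\mu)-(N^--\hat N^-)(1+\hat\mu)\big|\le2E.$$

Dividing by $N$ completes the proof. ∎
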